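# Adaptive Communication Attains the Optimal Error-Runtime Trade-off of Local-Update SGD at a Constant Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-update SGD saves time by averaging models only occasionally, and pays for this with a higher error floor. Wang and Joshi proposed shortening the averaging period during training, so as to keep the savings and still finish at the floor of synchronous SGD. We determine how much such adaptation can gain when the learning rate $\eta$ is constant, the data are identically distributed, and the error is the squared gradient norm.

For $L$-smooth objectives with curvature at least $-\rho$, we find the optimal worst-case runtime, up to universal constants in time and error. The result covers target errors between the synchronous and single-worker floors. It assumes $\eta L\le 1/64$ and an initial gap of at least $\eta\sigma^2$, where $\sigma^2$ bounds the gradient variance. A fixed period must be set by $L$, whereas an adaptive period is set by $\rho$ until a short final phase.

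For convex objectives and $m\le 1/(\eta L)$ workers, $\Theta(m\log^2 m)$ rounds, one of which is a broadcast, are necessary and sufficient to come within a constant factor of the synchronous floor. This count does not depend on the length of training, while the count for a fixed period is proportional to it. The lower bounds hold on every sample path, and the adaptive one covers every rule for deciding when to communicate.

## 1 Introduction

In periodic-averaging SGD (PASGD), each of $m$ workers takes $\tau$ stochastic gradient steps on its own copy of the model, after which the copies are averaged. A long period spreads the communication delay over many steps. It also lets the copies drift apart, which raises the error at which training settles.

**The Error Floor of a Fixed Period.** Consider an $L$-smooth objective with initial gap $\Delta$ and gradient variance $\sigma^2$. Wang and Joshi (2018; 2019) show that if $\eta L+\eta^2L^2\tau(\tau-1)\le1$, then the averaged models $\bar x_k$ satisfy

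$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(\bar x_k)\|^2\le \frac{2\Delta}{\eta K}+\frac{\eta L\sigma^2}{m}+\eta^2L^2\sigma^2(\tau-1). \tag{1}$$

The second term is the floor of fully synchronous SGD, and the third is the price of local updates. This trade-off led Wang and Joshi (2019) to AdaComm, which starts with a long period and shortens it over time. In their experiments it reached the final loss of synchronous SGD up to about three times sooner.

**Need for a Theory of When to Communicate.** Their convergence bound for variable periods does not explain this gain. At a constant learning rate it depends on the periods only through $\sum_r\tau_r$ and $\sum_r\tau_r^2$. It therefore ignores their order, and for given numbers of rounds and iterations it is minimized by equal periods.

Later analyses often favor *growing* periods (Haddadpour et al., 2019; Shen et al., 2021; Spiridonoff et al., 2021). The last of these obtains a round count independent of the horizon, but it uses strong convexity and a decaying learning rate, and the count depends on the condition number. Li et al. (2019) study a schedule that halves the period after every fixed number of rounds. The final phase of our strategy has this shape, and we show that with the right parameters it is optimal.

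**Need for Lower Bounds.** Comparing upper bounds cannot establish that adaptation helps. Glasgow et al. (2022) give tight bounds for a fixed period, for convex objectives and function-value error. Woodworth et al. (2021) treat general algorithms under that same criterion. For the gradient norm, Luo et al. (2025) use weak convexity to improve the noiseless term of (1), but their drift term still scales with $L$. Fradin et al. (2025) compare methods by wall-clock time and point out the absence of a non-convex lower bound for local SGD.

**Main Contributions.** The first two results assume identically distributed data, a constant $\eta\le1/(64L)$, and $\Delta\ge\eta\sigma^2$. A round may be an average or a broadcast.

1. We determine the optimal error-runtime trade-off of PASGD up to universal constants and give a strategy, Taper, that attains it (Theorem 1). The lower bound covers rules that observe the loss, the local models, or even the future noise.

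2. We determine the corresponding trade-off for a fixed period (Theorem 2). For $m\le1/(\eta L)$, reaching the synchronous floor up to constants takes the following numbers of rounds. Here $K$ is the number of iterations needed.

| Strategy | Curvature | Rounds |
|---|---|---|
| Best fixed period | any $\rho\in[0,L]$ | $m\eta LK$ |
| Best adaptive rule | $\rho>L/m$ | $m\eta\rho K+m\log^2(2m)$ |
| Best adaptive rule | $\rho\le L/m$ | $m\log^2(2m)$ |

3. For convex objectives we bound the error of the *last* model under arbitrary deterministic periods and learning rates of at most $1/(2L)$ (Theorem 3). Each period is weighted by the inverse square of the training that remains after it. The bound also allows boundedly heterogeneous data.

## 2 Problem Framework

**Objective and Stochastic Gradients.** The function $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and satisfies $F(x_0)-\inf F\le\Delta$. It is $\rho$-weakly convex, meaning that $F+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le L$. Thus $\rho=0$ is the convex case, and $\rho=L$ includes every $L$-smooth function.

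Given the past, the workers' stochastic gradients are independent and unbiased, with variance at most $\sigma^2$. An *instance* is such a function together with its gradient oracle.

**PASGD with a Communication Rule.** All workers start at $x_0$. In each iteration every worker takes one SGD step with learning rate $\eta$. After any iteration, a *rule* may call a *round*, which replaces all local models by one common convex combination of them. Plain averaging and broadcasting one worker's model are both rounds.

A *period* is the run of iterations that ends at a round and begins at the previous round, or at the start. The output $\hat x$ may be any point in the convex hull of the local models produced so far. This includes the best iterate and all averages of iterates.

**Runtime and Error.** An iteration takes time $Y$ and a round takes time $D$, so $K$ iterations and $R$ rounds take time $YK+DR$. The error is $\mathbb E\|\nabla F(\hat x)\|^2$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

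## 3 The Optimal Error-Runtime Trade-off

### 3.1 Adaptive Communication

Fix a target error $\epsilon$, and suppose that

$$\eta L\le\tfrac1{64},\qquad \Delta\ge\eta\sigma^2,\qquad 0<\epsilon\le\eta L\sigma^2. \tag{2}$$

Define

$$s=\frac{\eta L\sigma^2}{\epsilon},\qquad K^*=\frac{\Delta}{\eta\epsilon},\qquad \Lambda=\log_2\Big(2\min\Big\{s,\frac1{\eta L}\Big\}\Big).$$

The target lies a factor $s$ below the floor of a single worker, and $s=m$ corresponds to the synchronous floor. Let

$$R^*=s\Lambda^2+\begin{cases}K^*\min\{1,\eta\rho s\},&\rho s>L,\\ 0,&\rho s\le L.\end{cases}$$

**Theorem 1 (Optimal Error-Runtime Trade-off).** *Assume (2).*

*(a) If $s\le m$, then on every instance the strategy Taper of Section 4.2 uses at most $2K^*$ iterations and $CR^*$ rounds, and its final model has error at most $C\epsilon$.*

*(b) There is an instance on which, for every $m$, every rule and every realization of the noise, $\|\nabla F(\hat x)\|^2\ge c\epsilon$ unless both $K\ge K^*/2$ and $R\ge cR^*$.*

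The proofs are in Appendices B and D. Up to constant factors in time and error, the optimal runtime is therefore

$$Y K^*+D R^*.$$

### 3.2 Comparison with a Fixed Period

Let $R_{\rm fix}=K^*\min\{1,\eta Ls\}$.

**Theorem 2 (Cost of a Fixed Period).** *Assume (2). There is a convex instance on which, for every $m$, every fixed period and every realization of the noise, $\|\nabla F(\hat x)\|^2\ge c\epsilon$ unless both $K\ge K^*/2$ and $R\ge cR_{\rm fix}$.*

This bound is tight for $s\le m$. Taking $\tau=1+\lfloor 1/(2\eta Ls)\rfloor$ in (1) gives error $O(\epsilon)$ with $O(K^*)$ iterations and $O(R_{\rm fix})$ rounds.

In the worst case, then, a fixed period gains nothing from convexity, while an adaptive rule replaces $L$ by $\rho$. Once $\rho s\le L$, the communication cost of the adaptive rule stops depending on $\Delta$, and $R_{\rm fix}/R^*$ is unbounded.

**Remark 1 (Tuning a Constant Learning Rate).** The runtime gap can be of order $m$ even when both methods tune their constant learning rate. Take $\rho=0$, let $\epsilon$ be a small enough multiple of $\sigma^2/m$, put $D=Y\sigma^2/\epsilon$, and let $\Delta$ be large.

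With $\eta\asymp m\epsilon/(L\sigma^2)$, Taper reaches error $\epsilon$ in time $O(YL\Delta\sigma^2/(m\epsilon^2))$. A fixed period needs worst-case time $\Omega(YL\Delta\sigma^2/\epsilon^2)$ for every $\eta\le1/(64L)$. Indeed, if $\eta=O(\epsilon/(L\sigma^2))$, the ramp of Appendix D.3 forces that much computation. Otherwise Theorem 2 forces $\Omega(L\Delta/\epsilon)$ rounds.

### 3.3 Why No Rule Can Do Better

The hard instances are built from *funnels*. The loss decreases gently along the axis of a funnel, while its walls close in. Noise spreads the workers toward the walls, and the walls push all of them backward. Averaging reduces the spread but does not undo the backward motion. The mechanism resembles the drift of local SGD toward flatter regions studied by Gu et al. (2023).

A funnel can be crossed only with many short periods. Placing about $\Lambda$ convex funnels of different widths side by side gives the term $s\Lambda^2$, because one period is useful at essentially one width. Negative curvature allows funnels to be placed one after another, which gives the second term of $R^*$.

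## 4 Taper: An Optimal Adaptive Communication Strategy

### 4.1 How Much Each Period Contributes to the Final Error

The strategy is suggested by the following bound. For this theorem only, worker $i$ may sample gradients of its own function $F_i$, and $F=\frac1m\sum_iF_i$.

**Theorem 3 (Last-Iterate Error of an Arbitrary Schedule).** *Suppose each $F_i$ is convex and $L$-smooth, with $\|\nabla F_i-\nabla F\|\le\zeta$ everywhere. Run $R$ periods with plain averaging, deterministic lengths $\tau_1,\dots,\tau_R$, and deterministic learning rates $\eta_r\le1/(2L)$. Put $h_r=\sum_{l>r}\eta_l\tau_l$, assume $h_0\ge1/L$, and let*

$$e_r=\eta_r^2\tau_r\Big[\frac{\sigma^2}{m}+(\sigma^2+\tau_r\zeta^2)\min\{1,\eta_rL(\tau_r-1)\}\Big].$$

*Then for every $y\in\mathbb R^d$, the final model satisfies*

$$\mathbb E\|\nabla F(\hat x)\|^2\le C\Big[\|\nabla F(y)\|^2+\frac{\|x_0-y\|^2}{h_0^2}+\sum_{r=1}^R\frac{e_r}{(h_r+1/L)^2}\Big]. \tag{3}$$

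*For a suitable $y$, the first two terms in brackets add up to at most $4\Delta/h_0$.*

The proof is in Appendix C. Bound (1) weights all periods equally, whereas (3) discounts early periods quadratically. Balancing the terms of (3) suggests a period proportional to the number of iterations that remain.

### 4.2 The Strategy

Let $J$ be the largest integer with $2^J\le\min\{s,L/\rho\}$, where $L/0=\infty$. Put

$$n_j=2^j\Big\lfloor\frac1{8\eta L}\Big\rfloor,\qquad \tau_J=1+\Big\lfloor\frac{2^J}{\eta Ls}\Big\rfloor,\qquad \tau_j=1+\Big\lfloor\frac{2^j}{\eta Ls\Lambda}\Big\rfloor\quad(j<J).$$

A *level-$j$ stage* consists of $n_j$ iterations, with plain averaging after every $\tau_j$ iterations and at the end of the stage.

1. **Main phase.** Draw $l$ uniformly from $\{1,\dots,P\}$, where $P=\lceil K^*/n_J\rceil$. If $\rho s>L$, run $l$ level-$J$ stages. If $\rho s\le L$, run $ln_J$ iterations without communication, and then broadcast the model of worker 1.

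2. **Final phase.** Run one stage at each of the levels $J-1,\dots,0$, in that order, and output the last model.

### 4.3 Refinements

**Using Plain Averaging Only.** When $\rho s\le L$, the broadcast can be avoided at the cost of $O(\log(2L\Delta/\epsilon)+\rho\Delta/\epsilon)$ additional rounds. The modification is given at the end of Appendix B.

**Heterogeneous Data.** In Theorem 3, take $\sigma=0$, $\eta=1/(2L)$ and $\epsilon\le\min\{\zeta^2,L\Delta\}$. Let $J=\lceil\log_2(L\Delta/\epsilon)\rceil$ and $A=\lceil(J+1)\zeta^2/\epsilon\rceil$. For $j=J,\dots,0$, split $2^j$ iterations into at most $A$ periods, each of length at most $\lceil2^j/A\rceil$.

At level $j$ we have $h_r+1/L\ge\eta2^j$. Periods of length one contribute nothing to (3), and the others have length at most $2^{j+1}/A$. Each level therefore contributes at most $2\zeta^2/A$ to the sum. Hence plain federated averaging with exact gradients, a constant learning rate and no drift correction reaches error $O(\epsilon)$ in

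$$O\Big(\frac{\zeta^2}{\epsilon}\log^2\frac{2L\Delta}{\epsilon}\Big)\ \text{rounds}.$$

For comparison, deterministic methods that use one gradient of $F$ per round need $\Omega(\sqrt{L\Delta/\epsilon})$ rounds on convex objectives (Carmon et al., 2021).

**Decaying Learning Rates.** Bound (3) shows that decaying $\eta$ also lowers the floor, even on one worker. Let $m=1$, let $F$ be convex with a minimizer $x^*$, and put $\kappa=2+L\|x_0-x^*\|/\sqrt\epsilon$. Take $J=\lceil\log_2\kappa\rceil$ and $n=\lceil(J+1)\sigma^2/\epsilon\rceil$. For $j=J,\dots,0$, run $\max\{2^{j+1},n\}$ equal steps whose learning rates sum to $2^j/L$.

Each level contributes at most $\sigma^2/n$ to the sum in (3). The last iterate of ordinary SGD thus has error $O(\epsilon)$ after $O(\kappa+\sigma^2\epsilon^{-1}\log^2\kappa)$ steps. Allen-Zhu (2018) and Foster et al. (2019) obtain this noise term, with $\log^3\kappa$, by recursively regularizing the objective. Our use of geometric scales is in the same spirit. The lower bounds of Section 3 do not apply to decaying learning rates.

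## 5 Concluding Remarks

At a constant learning rate, shortening the communication period is provably the right way to trade error for runtime in PASGD. Under (2), the optimal communication cost has two parts. One grows with the length of training and is caused by negative curvature. The other, $s\Lambda^2$, is paid once at the end.

These are worst-case statements about the gradient norm. We make no claim about the training loss, and the lower bounds do not cover methods outside PASGD, such as those with momentum or a server learning rate. Taper also needs the problem constants, and we leave open whether they can be learned online. This paper contains no experiments.

## A Preliminary Lemmas

### A.1 Notation

Throughout this appendix, learning rates are at most $1/(2L)$. Write $Tx=x-\eta\nabla F(x)$ and $q=1+\eta\rho$.

The function $G=F+\frac\rho2\|\cdot\|^2$ is convex and $2L$-smooth. With $w=\nabla G(x)-\nabla G(z)$, it therefore satisfies (Nesterov, 2004, Theorem 2.1.5)

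$$G(x)\ge G(z)+\langle\nabla G(z),x-z\rangle+\frac{\|w\|^2}{4L},\qquad \langle w,x-z\rangle\ge\frac{\|w\|^2}{2L}. \tag{4}$$

Since $Tx-Tz=q(x-z)-\eta w$, the second inequality gives

$$\|Tx-Tz\|\le q\|x-z\|. \tag{5}$$

### A.2 One Period Tracks Gradient Descent

The first lemma is the usual drift calculation for local SGD, carried out against a moving reference point.

**Lemma 1.** *Start all workers at $x$, run $\tau$ iterations, and let $x^+$ be the plain average. Then for every $z$,*

$$\mathbb E\|x^+-T^\tau z\|^2\le q^{2\tau}\big(\|x-z\|^2+\eta^2\sigma^2\tau\,\nu(\tau)\big),\qquad \nu(\tau)=\min\Big\{1,\frac1m+\eta L(\tau-1)\Big\}.$$

*Proof.* Let $x^i_a$ be the model of worker $i$ after $a$ steps, and let $z_a=T^az$. Unbiasedness and (5) give

$$\mathbb E\|x_a^i-z_a\|^2\le q^{2a}\big(\|x-z\|^2+a\eta^2\sigma^2\big). \tag{6}$$

By Jensen's inequality, this proves the claim with $1$ in place of $\nu(\tau)$.

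For the other bound, put $V_a=\frac1m\sum_i\|x_a^i-\bar x_a\|^2$. Taking $z=x$ in (6) shows that $\mathbb EV_a\le q^{2a}a\eta^2\sigma^2$. Let

$$v_a=\bar x_a-z_a,\qquad w_i=\nabla G(x_a^i)-\nabla G(z_a),\qquad \bar w=\frac1m\sum_iw_i,\qquad W=\frac1m\sum_i\|w_i\|^2.$$

By (4) and Young's inequality,

$$\langle\bar w,v_a\rangle=\frac1m\sum_i\langle w_i,x_a^i-z_a\rangle-\frac1m\sum_i\langle w_i,x_a^i-\bar x_a\rangle\ge\frac W{4L}-LV_a .$$

The conditional mean of $v_{a+1}$ is $qv_a-\eta\bar w$, and its conditional variance is at most $\eta^2\sigma^2/m$. Since $\|\bar w\|^2\le W$ and $\eta\le1/(2L)$,

$$\mathbb E\|v_{a+1}\|^2\le q^2\,\mathbb E\|v_a\|^2+2q\eta L\,\mathbb EV_a+\frac{\eta^2\sigma^2}m. \tag{7}$$

Unrolling (7) and using $\sum_{a<\tau}2a=\tau(\tau-1)$ completes the proof. ∎

### A.3 Gradient Descent Forgets a Displacement

The next lemma is a discrete, weakly convex version of the regularizing estimate for gradient flows (Brézis, 1973; Ambrosio et al., 2008, Theorem 4.3.2). We will apply it many times in succession, so the coefficient of $\|\nabla F(y)\|^2$ must be close to one.

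**Lemma 2.** *Let $z$ be obtained from $x$ by gradient steps whose learning rates sum to $t>0$, where $\rho t\le1/4$. Then for every $y$,*

$$\|\nabla F(z)\|^2\le e^{6\rho t}\Big(\|\nabla F(y)\|^2+\frac{\|x-y\|^2}{t^2}\Big), \tag{8}$$

$$F(z)+\frac t5\|\nabla F(z)\|^2\le F(y)+\frac{\|x-y\|^2}{t}. \tag{9}$$

*Proof.* Let the iterates be $x=z_0,\dots,z_n=z$, with learning rates $\eta_0,\dots,\eta_{n-1}$. Write

$$g_k=\nabla F(z_k),\quad f_k=F(z_k)-F(y),\quad d_k=\|z_k-y\|^2,\quad q_k=1+\eta_k\rho,\quad Q=\prod_kq_k\le e^{\rho t}.$$

Applying (5) to $z_k$ and $z_{k+1}$ gives $\|g_{k+1}\|\le q_k\|g_k\|$.

Apply the first inequality in (4) to the same pair. Here $w=q_kg_k-g_{k+1}$, and we may lower the coefficient $1/(4L)$ to $\eta_k/(2q_k)$. The inner products $\langle g_k,g_{k+1}\rangle$ then cancel, leaving

$$f_k\ge f_{k+1}+\frac{\eta_k}2\|g_k\|^2+\frac{\eta_k}{2q_k}\|g_{k+1}\|^2.$$

Put $\Gamma=Q^{-2}\|g_n\|^2$. Both $\|g_l\|^2$ and $q_l^{-1}\|g_{l+1}\|^2$ are at least $\Gamma$. Summing from $k$ to $n-1$ therefore yields

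$$f_k-\frac{\eta_k}2\|g_k\|^2\ge f_n+\Big(\frac{\eta_k}2+\sum_{l>k}\eta_l\Big)\Gamma.$$

Weak convexity gives $\langle g_k,z_k-y\rangle\ge f_k-\frac\rho2d_k$. Hence

$$d_{k+1}\le q_kd_k-2\eta_kf_k+\eta_k^2\|g_k\|^2\le q_kd_k-2\eta_kf_n-\Big(\eta_k^2+2\eta_k\sum_{l>k}\eta_l\Big)\Gamma.$$

The coefficients of $\Gamma$ in parentheses sum to $t^2$. Let $S=\sum_k\eta_k\prod_{l>k}q_l$, so that $t\le S\le Qt$ and $\rho S=Q-1$. Unrolling the recursion gives

$$d_n+2Sf_n+t^2\Gamma\le Qd_0. \tag{10}$$

Drop $d_n$ and divide by $2S$. This proves (9), because $2Q^3\le5$ and $Q\le2$.

For (8), weak convexity at $y$ gives $f_n\ge-\|\nabla F(y)\|\sqrt{d_n}-\frac\rho2d_n$. Substituting this in (10),

$$t^2\Gamma\le Qd_0+2S\|\nabla F(y)\|\sqrt{d_n}-(2-Q)d_n\le Qd_0+\frac{S^2\|\nabla F(y)\|^2}{2-Q}.$$

Finally, $1/(2-Q)\le Q^2$ for $1\le Q\le e^{1/4}$, and (8) follows. ∎

**Lemma 3.** *Let $p_J,\dots,p_0,p_{-1}$ be arbitrary points. For $0\le j\le J$, let $z_j$ be obtained from $p_j$ by gradient steps whose learning rates sum to $t_j\ge2^j/(16L)$. If $\rho\sum_jt_j\le1/4$, then*

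$$\|\nabla F(p_{-1})\|^2\le C\Big(\|\nabla F(z_J)\|^2+L^2\sum_{j=0}^J4^{-j}\|p_{j-1}-z_j\|^2\Big).$$

*Proof.* For $j\ge1$, apply (8) with $x=p_{j-1}$ and $y=z_j$:

$$\|\nabla F(z_{j-1})\|^2\le e^{6\rho t_{j-1}}\big(\|\nabla F(z_j)\|^2+1024L^24^{-j}\|p_{j-1}-z_j\|^2\big).$$

The exponential factors multiply to at most $e^{3/2}$. Iterate this bound, and finish with

$$\|\nabla F(p_{-1})\|^2\le2\|\nabla F(z_0)\|^2+2L^2\|p_{-1}-z_0\|^2.\qquad∎$$

## B Proof of Theorem 1(a): The Guarantee for Taper

We have $2^j/(16L)\le\eta n_j\le2^j/(8L)$, and hence $\rho\eta\sum_{j\le J}n_j\le1/4$.

Put $\nu_j=\nu(\tau_j)$. In the silent main phase, we follow only worker 1, call each block of $n_J$ of its iterations a stage, and instead set $\nu_J=1$. By Lemma 1, or by (6) in the silent case, a level-$j$ stage leading from $p$ to $p^+$ satisfies

$$\mathbb E\|p^+-T^{n_j}p\|^2\le2\eta^2\sigma^2n_j\nu_j. \tag{11}$$

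**Size of the Drift Terms.** If $\rho s\le L$, then $2^J>s/2$. Otherwise, $\nu_J\le1/m+2^J/s$. In both cases $2^{-J}\nu_J\le2/s$.

A level $j<J$ has $\tau_j>1$ only if $\max\{1,\eta Ls\Lambda\}\le2^j\le s/2$. There are at most $\Lambda$ such levels, and each has $2^{-j}\eta L(\tau_j-1)\le1/(s\Lambda)$. Since $m\ge s$, it follows that

$$\sum_{j=0}^J2^{-j}\nu_j\le\frac5s. \tag{12}$$

**Main Phase.** For the analysis, run all $P$ stages. Let $p^l$ be the model after $l$ of them, let $z^l=T^{n_J}p^{l-1}$, and set $z^0=p^0=x_0$.

Apply (9) with $x=p^{l-1}$, $y=z^{l-1}$ and $t=\eta n_J$. Summing over $l$ and using (11),

$$\frac1P\sum_{l=1}^P\mathbb E\|\nabla F(z^l)\|^2\le\frac{5\Delta}{\eta n_JP}+\frac{10\sigma^2\nu_J}{n_J}\le C\epsilon. \tag{13}$$

**Final Phase.** For the random index $l$, set $p_J=p^{l-1}$ and $p_{J-1}=p^l$. For $j<J$, let $p_{j-1}$ be the model at the end of the level-$j$ stage. Then $p_{-1}$ is the output. Lemma 3 with $z_j=T^{n_j}p_j$, together with (11)–(13), gives

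$$\mathbb E\|\nabla F(p_{-1})\|^2\le C\epsilon+C\eta L\sigma^2\sum_{j=0}^J2^{-j}\nu_j\le C\epsilon.$$

**Iterations and Rounds.** Since $\Delta\ge\eta\sigma^2$, we have $n_J\le s/(8\eta L)\le K^*/8$. The number of iterations is therefore at most $K^*+2n_J\le2K^*$.

In the final phase, each of the at most $\Lambda$ levels with $\tau_j>1$ uses at most $1+s\Lambda/8$ rounds. The levels with $\tau_j=1$ have $2^j<\eta Ls\Lambda$, so together they use at most $s\Lambda/4$ rounds. The total is at most $2s\Lambda^2$.

The main phase uses one round if $\rho s\le L$. Otherwise $2^J>L/(2\rho)$, so $n_J\ge1/(32\eta\rho)$. The main phase then uses at most

$$P\min\{n_J,\,1+s/8\}\le CK^*\min\{1,\eta\rho s\}$$

rounds. ∎

**Avoiding the Broadcast.** Suppose $\rho s\le L$. Choose $J$ instead as the largest integer with $2^J\le L/\rho$ and $n_J\le K^*$, so that $2^J>s/2$ still holds. Set $\tau_j=n_j$ at all levels with $2^j>s/2$, and run ordinary stages throughout.

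These levels contribute at most $4/s$ to the sum in (12), so the error analysis is unchanged. The run has at most $3K^*$ iterations. The modified levels use at most $P+J=O(\rho\Delta/\epsilon+\log(2L\Delta/\epsilon))$ rounds.

## C Proof of Theorem 3: Arbitrary Schedules

**Tracking with Heterogeneous Data.** We first show that period $r$ satisfies

$$\mathbb E\|x^+-T^{\tau}z\|^2\le\|x-z\|^2+4e_r, \tag{14}$$

where $\eta=\eta_r$, $\tau=\tau_r$, and the notation is that of Lemma 1 with $q=1$.

Let $\omega_a^2=\mathbb E\|x_a^i-T^ax\|^2$. By (5), $\omega_{a+1}^2\le(\omega_a+\eta\zeta)^2+\eta^2\sigma^2$. Induction gives $\omega_a\le a\eta\zeta+\eta\sigma\sqrt a$, and so

$$\mathbb EV_a\le2\eta^2a(\sigma^2+\tau\zeta^2)\qquad(a\le\tau).$$

Inequality (7) remains valid, with the same proof, if we take $w_i=\nabla F_i(x_a^i)-\nabla F_i(z_a)$. Summing it proves (14) when $\eta L(\tau-1)\le1$.

For longer periods, let $b_i=\nabla F_i(z_a)-\nabla F(z_a)$, and let $\mu_i$ be the conditional mean of $x^i_{a+1}$. A gradient step on $F_i$ is nonexpansive, so

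$$\|\mu_i-z_{a+1}+\eta b_i\|\le\|x_a^i-z_a\|.$$

Square this inequality and average over $i$. Because $\sum_ib_i=0$, the point $z_{a+1}$ in the cross term may be replaced by the average of the $\mu_i$. It follows that $\frac1m\sum_i\mathbb E\|x_a^i-z_a\|^2$ grows in one step by at most

$$\eta^2\sigma^2+2\eta\zeta\sqrt{\mathbb EV_{a+1}}.$$

Over the period, the total growth is at most $4\eta^2\tau(\sigma^2+\tau\zeta^2)$. Jensen's inequality now gives (14).

**Dyadic Windows.** Let $\tilde x_k$ be the point obtained by running gradient descent on $F$, with the scheduled learning rates, from the latest synchronized model up to iteration $k$. Thus $\tilde x_0=x_0$ and $\tilde x_K=\hat x$.

Fix $k<k'$, and let $z$ be obtained by continuing gradient descent from $\tilde x_k$ up to iteration $k'$. Applying (14) to the successive periods that end in $(k,k']$, and then applying (5), gives

$$\mathbb E\|\tilde x_{k'}-z\|^2\le4\sum_{r\text{ ends in }(k,k']}e_r. \tag{15}$$

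Let $J$ be the largest integer with $2^J\le Lh_0$. Set $k_J=0$ and $k_{-1}=K$. For $0\le j<J$, let $k_j$ be the first iteration at which the remaining learning rates sum to at most $2^j/L$.

Let $t_j$ be the sum of the learning rates between $k_j$ and $k_{j-1}$. Each rate is at most $1/(2L)$, so $t_j\ge2^j/(4L)$. Moreover, $t_J\ge h_0/2$. A period that ends in $(k_j,k_{j-1}]$ has $h_r+1/L\le3\cdot2^j/L$.

Now apply Lemma 3 with $p_j=\tilde x_{k_j}$. Bound its sum by (15), and bound its first term by (8) with $x=x_0$. This proves (3).

For the last claim, let $y$ minimize $F(y)+\|y-x_0\|^2/(2h_0)$. Then $\|\nabla F(y)\|^2=\|x_0-y\|^2/h_0^2\le2\Delta/h_0$. ∎

## D Proofs of Theorems 1(b) and 2: Lower Bounds

### D.1 Funnels

A funnel has a real parameter $A\ge256$ and a positive integer parameter $b$, which satisfy

$$\frac4{\eta LA}\le b\le\frac1{16\eta L}. \tag{16}$$

Define its slope $\gamma$, width $\delta$, wall inclination $\beta$ and length $\ell$ by

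$$\gamma^2=\frac{\eta L\sigma^2}{64A},\qquad\delta=\eta\sigma\sqrt b,\qquad\beta=\frac{16\gamma}{L\delta},\qquad\ell=\frac\delta{4\beta}.$$

Direct substitution gives

$$\ell=\eta\gamma Ab,\qquad\beta^2=\frac4{\eta LAb}\le1,\qquad\gamma\ell=\frac{L\eta^2\sigma^2b}{64}\le\frac{\eta\sigma^2}{1024}. \tag{17}$$

We use two kinds of block. Each is a function of $(u,y)\in\mathbb R\times\mathbb R^2$ and is started at the origin.

**Convex Block.** Let $w(u)=\beta(2\ell-u)$, let $\mathcal C$ be the cone $\{\|y\|\le w(u)\}$, and put

$$f(u,y)=-\gamma u+\frac{L(1+\beta^2)}8\operatorname{dist}\big((u,y),\mathcal C\big)^2.$$

This function is convex and $L$-smooth. The distance is at least $(u-2\ell)_+$, so the initial gap is at most $2\gamma\ell+2\gamma^2/L\le3\gamma\ell$. For $u\le2\ell$,

$$f(u,y)=-\gamma u+\phi\big(\|y\|-w(u)\big), \tag{18}$$

where $\phi(t)=\frac L8t_+^2$. The *neck* of this block is the interval $[0,\ell]$.

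**Periodic Block.** Suppose also that $Ab\ge16/(\eta\rho)$. Let $w$ be the $4\ell$-periodic function with $w(0)=\delta/2$ whose derivative is $-\beta$ on $[0,\ell]$, is $\beta$ on $[2\ell,3\ell]$, and is interpolated linearly on the two remaining intervals. Then $w\ge3\delta/16$ and $|w''|\le2\beta/\ell$.

Define $\phi$ by $\phi(0)=0$ and $\phi'(t)=\frac L4\min\{t_+,\delta/2\}$. With $X=\Delta/(4\gamma)$, put

$$f(u,y)=-\gamma u+\phi\big(\|y\|-w(u)\big)+\frac L8(u-X)_+^2.$$

The middle term vanishes near $y=0$, so $\nabla f$ is locally Lipschitz. Almost everywhere, the Hessian is the sum of four terms:

- a positive semidefinite term of norm at most $\frac L4(1+\beta^2)\le L/2$, acting on the $u$ and radial directions;
- a term in $[0,L/4]$, acting on the orthogonal tangential direction;
- a term in $[0,L/4]$, acting on the $u$ direction;
- the term $-\phi'w''$ in the $u$ direction, of magnitude at most $4\gamma/\ell=4/(\eta Ab)\le\rho/4$.

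Hence $f$ is $L$-smooth and $\rho$-weakly convex. Its initial gap is at most $\gamma X+2\gamma^2/L\le\Delta/2$. Formula (18) holds for $u\le X$. The *necks* are the intervals $[4i\ell,4i\ell+\ell]$, with $i$ an integer, that lie in $[0,X]$.

In either block, wherever (18) holds, the bound $|w'|\le1$ gives

$$\|\nabla f\|^2=(\gamma+w'\phi')^2+(\phi')^2\ge\gamma^2/2. \tag{19}$$

**The Oracle.** Take the sum, over separate coordinates, of $N\ge1$ blocks with a common $A$ and with parameters $b_{j+1}=4b_j$. Write $E_j=\|y_j\|^2/(\eta^2\sigma^2)$.

At a query point, the oracle finds the smallest $j$ with $E_j<2b_j$. It adds to the $y_j$-gradient a vector of length $\sigma$ that is perpendicular to $y_j$ and has a uniformly random sign. If $y_j=0$, it uses a fixed direction. If no such $j$ exists, it adds no noise. This oracle is unbiased, with variance at most $\sigma^2$.

By rotational symmetry and smoothness, the $y_j$-gradient is parallel to $y_j$ and has norm at most $L\|y_j\|$. One iteration therefore multiplies $E_j$ by a factor of at least $1-2\eta L$, and then adds exactly $1$ if block $j$ was selected.

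The new values of $u_j$ and $E_j$ depend only on the old values of these variables, and not on the random signs. Consequently, **all workers have the same $u_j$ and the same $E_j$ at all times, and a round does not change $u_j$.**

### D.2 The Cost of Crossing a Neck

The *age* of an iteration is the number of iterations completed before it since the last round, or since the start.

**Lemma 4.** *At the start of any iteration of age at least $4b_j$, we have $E_j\ge b_j$, that is, $\|y_j\|\ge\delta_j$.*

*Proof.* Let $Z=\sum_{i\le j}(3b_i-E_i)_+$. Since $\sum_{i\le j}b_i\le\frac43b_j$, we always have $Z\le4b_j$. In one iteration, the multiplicative factors increase $Z$ by at most $2\eta L\cdot4b_j\le1/2$.

If $Z>\frac43b_j$, then some $i\le j$ has $E_i<2b_i$. The oracle selects such a block. Its term in $Z$ exceeds $b_i\ge1$, so after the noise is added, $Z$ has decreased by at least $1/2$ overall.

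By induction, at age $a$,

$$Z\le\max\Big\{4b_j-\frac a2,\ \frac43b_j+\frac12\Big\}.$$

For $a\ge4b_j$ this is at most $2b_j$, which forces $E_j\ge b_j$. ∎

**Lemma 5.** *Suppose the coordinate $u$ of a block with parameter $b$ has passed the right end of a neck. Consider the completed periods all of whose iterations start with $u$ in that neck. Their lengths $\tau$ satisfy*

$$\sum\frac\tau b\,\mathbf 1\{\tau\le8b\}\ge\frac A2. \tag{20}$$

*In particular, there are at least $A/16$ such periods.*

*Proof.* Call an iteration *young* if its age is less than $4b$, and *old* otherwise.

In the neck, an iteration changes $u$ by $\eta(\gamma-\beta\phi')\le\eta\gamma$. For an old iteration, Lemma 4 and $w\le\delta/2$ give $\phi'\ge L\delta/8$. Thus $\beta\phi'\ge2\gamma$, and $u$ decreases by at least $\eta\gamma$. An iteration that starts at or before the left end of the neck increases $u$ by at most $3\eta\gamma$.

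Let $k_1$ be the first time at which $u$ exceeds the right end. Let $k_0$ be the last earlier time at which $u$ is at or before the left end. The iterations that start at times strictly between $k_0$ and $k_1$ all start in the neck. Since $\ell=\eta\gamma Ab$, these iterations satisfy

$$\#\text{young}-\#\text{old}\ge Ab-3.$$

Split them at the rounds. The first and last pieces contribute at most $4b$ each to this difference. Every other piece is a completed period, and contributes at most $\tau\mathbf 1\{\tau\le8b\}$. Since $Ab-3-8b\ge Ab/2$, inequality (20) follows. Each of its summands is at most $8$, which gives the last claim. ∎

Both lemmas hold for every realization and every placement of the rounds.

### D.3 Completing the Proofs

**The Ramp.** To each instance below, add a noiseless coordinate $v$, started at $0$, with objective

$$-\gamma_0v+\frac L2\Big(v-\frac\Delta{4\gamma_0}\Big)_+^2,\qquad\gamma_0^2=\frac\epsilon2.$$

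This function is convex and $L$-smooth. Its gap is $\Delta/4+\epsilon/(4L)$, which is at most $\Delta/2$ because $\epsilon\le L\Delta$. If $K\le K^*/2$, all iterates lie in its linear part, so $\|\nabla F(\hat x)\|^2\ge\epsilon/2$. It remains to bound $R$.

**The Term $s\Lambda^2$.** Take $A=256s\Lambda$, so that $\gamma^2=2^{-14}\epsilon/\Lambda$. Use one convex block for each $b\in\{1,4,16,\dots\}$ that satisfies (16).

The admissible range of $b$ has endpoint ratio $\min\{1/(16\eta L),A/64\}\ge4$. The number of blocks therefore satisfies

$$N\ge\Big\lfloor\log_4\min\Big\{\frac1{16\eta L},\,4s\Big\}\Big\rfloor\ge c\Lambda.$$

By (17) and a geometric sum, their total gap is at most $\eta\sigma^2/256\le\Delta/2$.

Suppose at least $N/2$ blocks have never passed their necks. Then $\hat x$ has $u_j\le\ell_j$ in each of these blocks, and (19) gives

$$\|\nabla F(\hat x)\|^2\ge N\gamma^2/4\ge c\epsilon.$$

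Otherwise, sum (20) over the blocks that have passed their necks. Any one period contributes at most

$$\sum_j\frac\tau{b_j}\mathbf 1\{\tau\le8b_j\}\le8\Big(1+\frac14+\frac1{16}+\cdots\Big)<11.$$

Therefore $R\ge NA/44\ge cs\Lambda^2$.

**The Term Due to Negative Curvature.** Suppose $\rho s>L$. Use a single periodic block with

$$A=512s,\qquad b=\Big\lceil\frac1{32\eta\rho s}\Big\rceil,\qquad\gamma^2=2^{-15}\epsilon.$$

Then $Ab\ge16/(\eta\rho)$ and $b\le1+1/(32\eta L)\le1/(16\eta L)$, so the block is admissible.

If $u$ has never exceeded $X$, then (19) gives $\|\nabla F(\hat x)\|^2\ge c\epsilon$. Otherwise, every neck has been passed. By (17), $X/(4\ell)\ge64$, so there are at least $X/(8\ell)$ necks. They are disjoint, so Lemma 5 counts different periods for different necks. Hence

$$R\ge\frac X{8\ell}\cdot\frac A{16}=\frac{64K^*}b\ge32K^*\min\{1,\eta\rho s\}.$$

Choosing the instance that corresponds to the larger term of $R^*$ proves Theorem 1(b). ∎

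**A Fixed Period.** Use a single convex block with $A=256s$ and $b=\lceil1/(64\eta Ls)\rceil$. These parameters satisfy (16), and $\gamma^2=2^{-14}\epsilon$. By (19), the error is at least $c\epsilon$ unless the neck is passed.

If it is passed with a fixed period $\tau$, then (20) forces $R\ge1$ and

$$\tau\le8b\le16\max\{1,1/(\eta Ls)\}.$$

The ramp forces $K\ge K^*/2$. Therefore

$$R\ge\frac K{2\tau}\ge\frac{K^*}{64}\min\{1,\eta Ls\},$$

which proves Theorem 2. ∎
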